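\documentclass[aps,preprint]{revtex4}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Realizability of superstatistical two-level functions near the Gaussian unitary ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Superstatistical random matrix theory obtains a two-level correlation function by averaging that of the Gaussian unitary ensemble (GUE) over the mean level spacing and then renormalizing it. We prove that, close enough to the GUE, the result is the exact two-level function of a stationary level sequence of unit density. This follows from a general criterion. For every $\epsilon>0$ there is an $\eta>0$ such that a form factor whose deviation from the GUE lies between $-\eta\min(k,k^{-3-\epsilon})$ and $\eta\min(1,k^{-3-\epsilon})$ is realizable if and only if its two-level function is non-negative at the origin. The statement is false for $\epsilon=0$. The sequences we construct are non-ergodic mixtures, in which the wavelength of a density modulation fluctuates while the mean spacing stays fixed. The criterion covers the maximum-entropy superstatistics for all sufficiently large values of its parameter. Intermediate values remain open.
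\end{abstract}
\maketitle

\section{Introduction}

The spectral fluctuations of a chaotic system without time-reversal symmetry are modelled by the Gaussian unitary ensemble (GUE) \cite{mehta}. At unit level density its two-level correlation function is $X_2^{\rm GUE}(r)=1-\sinc^2r$, where $\sinc r=\sin(\pi r)/(\pi r)$. Uncorrelated levels have $X_2=1$. Many expressions have been suggested for systems between these limits. An expression computed from an ensemble of spectra is automatically a correlation function. An expression reached by averaging and rescaling need not be one.

Superstatistics \cite{BC} leads to an expression of the second kind. Abul-Magd \cite{AM} treats the mean level spacing $D$ as a random variable with distribution $f$ and proposes, in his Eq.~(40),
\begin{equation}
X_2^{f}(r)=\frac{1}{\langle D^{-2}\rangle}\int_0^\infty\frac{f(D)}{D^2}\,X_2^{\rm GUE}(r/D)\,dD .
\label{SUE}
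\end{equation}
Angular brackets denote averages over $f$. A maximum-entropy argument selects
\begin{equation}
f_\alpha(D)\propto\exp\left[-\alpha\left(2D/D_0+D_0^2/D^2\right)\right],\qquad\langle D\rangle=1,
\label{maxent}
\end{equation}
and the GUE is recovered as $\alpha\to\infty$. The prefactor in Eq.~(\ref{SUE}) is inserted so that $X_2^f\to1$ at large $r$. An actual mixture of GUE spectra of unequal densities, scaled to unit mean density, has a limit greater than 1. Hence Eq.~(\ref{SUE}) is not the two-level function of the mixture that motivates it, and one must ask whether any level sequence has this function.

This is an instance of the realizability problem for point processes. The function $X_2$ and the form factor must be non-negative, and further necessary conditions are known \cite{yamada,KLS1}. There are also necessary and sufficient conditions \cite{KLS2,LM}, but they involve all non-negative quadratic functionals of a configuration and are hard to verify. The standard sufficient condition is perturbative about the Poisson process. It states that an even function with $0\le X_2\le1$ is realizable at unit density if
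\begin{equation}
\int_{-\infty}^{\infty}[1-X_2(r)]\,dr\le1/e
\label{AS}
\end{equation}
\cite{AS,CL,KLS1}. For the GUE this integral equals 1, the largest value that a non-negative form factor allows. In that regime one has special families, such as translation-invariant determinantal processes \cite{sosh,CL} and the bulk limits of $\beta$-ensembles \cite{QV}, as well as numerical constructions \cite{ZT}. We know of no earlier result that realizes an arbitrary small perturbation of the GUE function.

The present paper proves such a result. In a weighted neighborhood of the GUE, the single inequality $X_2(0)\ge0$ is necessary and sufficient for realizability. It follows that Eq.~(\ref{SUE}) with $f=f_\alpha$ is realizable for all large $\alpha$. We do not compute the size of the neighborhood, and we do not reach all values of $\alpha$.

The proof keeps the idea of averaging over spectra but changes the fluctuating parameter. Every component has mean spacing 1, and what fluctuates is the wave number of a periodic modulation of the density. The components are of known types. Lagarias and Rodgers \cite{LR} used sine processes on a lattice to imitate band-limited GUE correlations, and determinantal processes with de Branges kernels are studied in Ref.~\cite{BS}. The new step is to solve for the mixing distribution. The solution initially changes sign. It can be made positive because, to leading order, modulations spread evenly over all wave numbers leave the two-level function unchanged.

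Section II states the criterion. The modulated spectra are constructed in Section III, and Section IV determines their weights. Section V applies the criterion to Eq.~(\ref{SUE}) and proves two limitations. Section VI summarizes the results. An integral equation is solved in the Appendix.

\section{FORMALISM}

\subsection{Level sequences and form factors}

By a \emph{level sequence} we mean a simple stationary point process $\{x_i\}$ on the real line, with unit mean density and locally finite second moments. Its form factor is the even positive measure $K$ defined by
\begin{equation}
\operatorname{Var}\sum_i\phi(x_i)=\int|\hat\phi(k)|^2K(dk),\qquad\hat\phi(k)=\int\phi(x)e^{-2\pi ikx}dx,
\label{var}
\end{equation}
for Schwartz functions $\phi$. It is the Fourier transform of $\delta(r)+X_2(r)-1$, so $K$ and $X_2$ determine each other. We call them \emph{realizable} if they belong to some level sequence.

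The GUE has $K_0(k)=\min(|k|,1)=1-T(k)$, where $T(k)=(1-|k|)_+$ and $y_+=\max(y,0)$. We describe other sequences by the \emph{deviation} $\Delta=K-K_0$. None of our form factors has an atom at the origin, so we regard $\Delta$ as defined on $k>0$. A unit atom at $q$ is written $\delta_q$. If $\Delta$ is an integrable function, then
\begin{equation}
X_2(r)=X_2^{\rm GUE}(r)+2\int_0^\infty\Delta(k)\cos(2\pi kr)\,dk .
\label{inv}
\end{equation}

\subsection{The criterion}

\textbf{Theorem 1.} \emph{For every $\epsilon>0$ there is an $\eta=\eta(\epsilon)>0$ with the following property. Let $\Delta$ be a Borel function such that}
\begin{equation}
-\eta\min(k,k^{-3-\epsilon})\le\Delta(k)\le\eta\min(1,k^{-3-\epsilon}),\qquad k>0 .
\label{hyp}
\end{equation}
\emph{Then $K_0+\Delta$ is realizable if and only if $\int_0^\infty\Delta\,dk\ge0$.}

No continuity of $\Delta$ is required. Necessity is immediate, because the function (\ref{inv}) is continuous and equals $2\int_0^\infty\Delta\,dk$ at the origin. Sufficiency is proved in Sections III and IV.

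The theorem fails for $\epsilon=0$, however small $\eta$ is. To see this, take $\Delta=-\eta k$ for $k\le1$ and $\Delta=\eta k^{-3}$ for $k>1$. The integral of $\Delta$ vanishes, and Eq.~(\ref{inv}) gives
\[
X_2(r)=-4\pi^2\eta\,r^2\ln(1/r)+O(r^2),
\]
which is negative for small $r>0$. Likewise, the factor $k$ in the lower bound cannot be replaced by $k^{p}$ with $p<1$, because $K$ must be non-negative.

\subsection{Superstatistics at fixed mean spacing}

Consider a measurable family of level sequences with deviations $\Delta_\xi$, and a positive measure $\Pi$ of total mass at most 1. Choose a member of the family according to $\Pi$, and choose the GUE with the remaining probability. The mean of $\sum_i\phi(x_i)$ is the same in every component, so the variances (\ref{var}) are simply averaged. The resulting level sequence has deviation
\begin{equation}
\Delta=\int\Delta_\xi\,\Pi(d\xi).
\label{mix}
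\end{equation}
For any finite positive $\Pi$, we call the right-hand side a \emph{mixture} and the total mass of $\Pi$ its \emph{weight}. To prove Theorem 1 it suffices to write $\Delta$ as a mixture of weight at most $C\eta$.

Condition (\ref{hyp}) becomes stronger as $\epsilon$ grows, so in the proof we fix $0<\epsilon<1$. The letter $C$ denotes constants that depend only on $\epsilon$. We use the norms
\begin{equation}
\|\Delta\|=\sup_{k>0}\frac{|\Delta(k)|}{\min(k^2,k^{-3-\epsilon})},\qquad
\|\mu\|'=\sup_{k>0}\,(1+k)^{1+\epsilon}|\mu(k)| .
\end{equation}

\section{MODULATED SPECTRA}

We use the existence theorem for determinantal processes \cite{sosh,HKPV}. Let $w$ be a Radon measure on the line, and let $Q(x,y)$ be a continuous Hermitian kernel of an orthogonal projection in $L^2(w)$. Then there is a unique simple point process with correlation measures $\det[Q(x_i,x_j)]\prod_iw(dx_i)$. The processes below have periodic laws. We make each one stationary by a shift that is uniform over its period.

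\subsection{Short wavelengths}

Take $Q(x,y)=\sinc(x-y)$ and
\[
w(dx)=[1+2a\cos(2\pi qx)]\,dx,\qquad q\ge1,\quad0<a\le\tfrac12 .
\]
The Fourier transform of $z\mapsto\sinc(x-z)\sinc(z-y)$ vanishes for $|k|\ge1$. Thus $\int Q(x,z)Q(z,y)\,w(dz)=Q(x,y)$, and $Q$ is a projection in $L^2(w)$. After the shift,
\[
X_2(r)=(1-\sinc^2r)\,[1+2a^2\cos(2\pi qr)].
\]
The deviation is therefore
\begin{equation}
a^2\left[\delta_q-T(k-q)\right].
\label{short}
\end{equation}

By Parseval's identity, the same kernel is a projection for $w=h\sum_n\delta_{nh}$ when $0<h\le1$. This gives the lattice sine process. Its two-level measure is $(1-\sinc^2r)\,h\sum_n\delta_{nh}$, and its deviation is
\begin{equation}
\sum_{j\ge1}\left[\delta_{j/h}-T(k-j/h)\right].
\label{lattice}
\end{equation}
A random choice of $h$ spreads these atoms almost evenly over all large wave numbers.

\textbf{Lemma 1.} \emph{There is a random $h\in(0,1)$ such that $\E\sum_{j\ge1}\delta_{j/h}$ has a density $\Lambda$ that vanishes on $(0,1)$ and satisfies}
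\begin{equation}
c_-(1+k)^{-1-\epsilon}\le1-\Lambda(k)/\Lambda_\infty\le c_+(1+k)^{-1-\epsilon},\qquad k>0 .
\label{reserve}
\end{equation}
\emph{Here $\Lambda_\infty$ and $c_-\le1\le c_+$ are positive constants that depend only on $\epsilon$.}

\emph{Proof.} First let $h_1$ have density $3(1-y)^2$ on $(0,1)$. The corresponding density is
\[
\Lambda_1(k)=\frac3k\sum_{1\le j\le k}\frac jk\Big(1-\frac jk\Big)^2
=\frac14+6\sum_{n\ge1}\int_0^1y(1-y)^2\cos(2\pi nky)\,dy ,
\]
where we used Poisson summation. Integration by parts gives
\[
\int_0^1y(1-y)^2\cos(\omega y)\,dy=-\frac1{\omega^2}\left[1+\frac{2\sin\omega}{\omega}-\frac{6(1-\cos\omega)}{\omega^2}\right].
\]
For $\omega\ge2\pi$ the bracket lies between $1/3$ and $5/3$. Since $\Lambda_1=0$ on $(0,1)$, we obtain for all $k>0$
\[
\tfrac1{12}\min(1,k^{-2})\le\tfrac14-\Lambda_1(k)\le\tfrac5{12}\min(1,k^{-2}).
\]
Now put $h=h_1/S$, where $S$ is independent of $h_1$ and has density $\epsilon s^{-1-\epsilon}$ on $(1,\infty)$. Then $\Lambda(k)=\E[S^{-1}\Lambda_1(k/S)]$. Set $\Lambda_\infty=\frac14\E S^{-1}$. The difference $\Lambda_\infty-\Lambda(k)$ is comparable to $\E[S^{-1}\min(1,S^2/k^2)]$. This expectation is constant for $k\le1$. For $k>1$ it equals
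\[
\frac{\epsilon}{1-\epsilon}\left(k^{-1-\epsilon}-k^{-2}\right)+\frac{\epsilon}{1+\epsilon}\,k^{-1-\epsilon},
\]
which proves (\ref{reserve}). $\square$

\subsection{Long wavelengths}

For $q<1$ the kernel has to change together with the density. Let
\[
b(z)=\prod_{i=1}^d\frac{z-a_i}{1-\bar a_iz}=\sum_{j\ge0}b_jz^j,\qquad|a_i|<1,
\]
and suppose that $\ell=1-dq\ge0$. Put $p_j=\sum_ia_i^j$. Since $\sum_j|b_j|^2=1$, we may define a random variable $Z$ by $\mathbb P(Z=\ell+jq)=|b_j|^2$.

\textbf{Lemma 2.} \emph{There is a randomly shifted periodic determinantal process of unit density whose deviation is}
\begin{equation}
q^2\sum_{j\ge1}|p_j|^2\delta_{jq}-L(k),\qquad L(k)=\E(Z-k)_+-(1-k)_+ .
\label{long}
\end{equation}
\emph{We have $\E Z=1$ and $L\ge0$, and $L$ vanishes on $(0,\ell]$. The deviation has total mass zero.}

\emph{Proof.} The function $B(x)=e^{2\pi i\ell x}\,b(e^{2\pi iqx})$ is bounded and analytic in the upper half-plane, and $|B|=1$ on the real line. Multiplication by $B$ therefore maps the Hardy space $H^2$ isometrically into itself. The projection of $L^2(dx)$ onto $H^2\ominus BH^2$ has kernel
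\[
Q(x,y)=\frac{B(x)\overline{B(y)}-1}{2\pi i\,(x-y)} .
\]
This kernel is unchanged when both arguments are shifted by $1/q$. The level density is
\[
\rho(x)=Q(x,x)=\frac{B'(x)}{2\pi iB(x)}=1+2q\operatorname{Re}\sum_{j\ge1}\bar p_j\,e^{2\pi ijqx}.
\]
The averages of $B'\bar B/(2\pi i)=\rho$ and of $|B'/2\pi|^2=\rho^2$ over a period give
\begin{equation}
\E Z=1,\qquad\E Z^2=1+2q^2\sum_{j\ge1}|p_j|^2 .
\label{Zmom}
\end{equation}
The average of $B(x+r)\overline{B(x)}$ is $\E e^{2\pi iZr}$. Averaging $\rho(x+r)\rho(x)-|Q(x+r,x)|^2$, we find
\[
X_2(r)=1+2q^2\sum_{j\ge1}|p_j|^2\cos(2\pi jqr)-\E\,\frac{\sin^2(\pi Zr)}{\pi^2r^2}.
\]
The Fourier transform yields (\ref{long}). Jensen's inequality gives $L\ge0$, and $Z\ge\ell$ gives $L=0$ on $(0,\ell]$. Finally, $\int_0^\infty L\,dk=(\E Z^2-1)/2$, which by (\ref{Zmom}) equals the mass of the atoms. $\square$

\subsection{Two auxiliary sequences}

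The first auxiliary sequence allows $X_2(0)>0$. Superpose two independent GUE sequences, each of density $1/2$. The form factor is $\min(2k,1)$, so the deviation is
\begin{equation}
\Delta_{\rm s}(k)=[\min(k,1-k)]_+,\qquad\int_0^\infty\Delta_{\rm s}\,dk=\tfrac14 .
\end{equation}

The second sequence is more rigid than the GUE. It is a perturbed lattice whose Bragg peaks are removed by uniform displacements, as in Ref.~\cite{KKT}. We correlate the displacements so that the levels stay apart.

\textbf{Lemma 3.} \emph{There is a level sequence whose form factor is a bounded function $K_{\rm r}$, with $K_{\rm r}(k)=O(k^2)$ at the origin and $K_{\rm r}(k)-1=O(k^{-4})$ at infinity. Its deviation $\Delta_{\rm r}$ has integral zero.}

\emph{Proof.} Let $\sigma_n$ be independent fair bits, and put $\xi_n=\sum_{i\ge1}2^{-i}\sigma_{n+i}$. Each $\xi_n$ is uniform on $[0,1]$, and $|\xi_{n+1}-\xi_n|=|\xi_n-\sigma_{n+1}|\le1/2$. Let $\zeta_n$ be independent variables with a common smooth density supported in $[-1/8,1/8]$, and let $\chi$ be the Fourier transform of that density. Let $U$ be uniform on $[0,1]$. We take these three ingredients independent and set
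\[
x_n=n+U+\xi_n+\zeta_n .
\]

The Fourier transform of $\delta(r)+X_2(r)$ is $\sum_n\E e^{2\pi ik(x_n-x_0)}$. Split each term into a product of means and a covariance. The products sum to $|\chi(k)|^2\sinc^2k\,\sum_{j\in\mathbb Z}\delta_j=\delta_0$. Hence
\[
K_{\rm r}(k)=1-|\chi(k)|^2+|\chi(k)|^2\sum_ne^{2\pi ikn}\operatorname{Cov}\left(e^{2\pi ik\xi_n},e^{2\pi ik\xi_0}\right).
\]
For $n\ge0$ the variable $\xi_0-2^{-n}\xi_n$ is independent of $\xi_n$. The $n$th covariance is therefore at most $(2\pi k)^22^{-|n|}/12$ in modulus. Since $\chi$ is a Schwartz function and $1-|\chi|^2=O(k^2)$, the bounds follow. All spacings are at least $1/4$, so $X_2(0)=0$, and Eq.~(\ref{inv}) gives $\int_0^\infty\Delta_{\rm r}\,dk=0$. $\square$

\section{DISTRIBUTION OF THE WAVE NUMBER}

\subsection{Weak modulations}

Fix an amplitude $0<a\le1/2$, to be chosen below. For each $q>0$ we select one sequence $\mathcal S_q$. For $q\ge1$ it is the sequence with deviation (\ref{short}). For $q<1$ it is the sequence of Lemma 2 with the single zero $a_1=a$. Define
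\[
m(q)=\min(q,1)^2,\qquad W(q,k)=\big(\min(q,1)-|k-\max(q,1)|\big)_+ .
\]
The kernel $W$ equals $(q+k-1)_+$ when $q,k<1$ and equals $T(k-q)$ otherwise. It is therefore symmetric, and $\int_0^\infty W(q,k)\,dk=m(q)$.

We claim that the deviation of $\mathcal S_q$ is
\begin{equation}
a^2\left[m(q)\delta_q-W(q,k)\right]+a^4E_q,
\label{weak}
\end{equation}
where $E_q=0$ for $q\ge1$, while for $q<1$
\begin{multline}
E_q=q^2\sum_{j\ge2}a^{2j-4}\delta_{jq}\\
-\mathbf 1_{k\ge1}\Big[(a^2-2)(q+1-k)_++(1-a^2)^2\sum_{i\ge2}a^{2i-4}(iq+1-k)_+\Big].
\label{Eq}
\end{multline}
For $q\ge1$ this restates (\ref{short}). For $q<1$ we have $p_j=a^j$ and
\[
\mathbb P(Z=1-q)=a^2,\qquad\mathbb P(Z=1+iq)=(1-a^2)^2a^{2i}\quad(i\ge0).
\]
When $k\le1$, this gives $L(k)=\E(k-Z)_+=a^2W(q,k)$. When $k\ge1$, we have $L(k)=\E(Z-k)_+$, and separating the term $i=1$ gives (\ref{Eq}). By Lemma 2, $E_q$ has total mass zero.

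Mixing the $\mathcal S_q$ with the measure $a^{-2}\nu(q)\,dq$ produces the deviation $\mathcal A\nu+a^2\mathcal E\nu$, where
\begin{equation}
(\mathcal A\nu)(k)=\int_0^\infty W(k,q)\,[\nu(k)-\nu(q)]\,dq,\qquad\mathcal E\nu=\int_0^1\nu(q)E_q\,dq .
\label{A}
\end{equation}
The atoms of $E_q$ contribute to $\mathcal E\nu$ the function
\[
k^2\sum_{j\ge2,\ j>k}a^{2j-4}j^{-3}\nu(k/j).
\]
The rest of $E_q$ vanishes for $k<1$ and is bounded by $2\cdot\mathbf 1_{k<2}+\sum_{i>k-1}i\,4^{2-i}$. Both parts decay exponentially. Thus, uniformly in $a\le1/2$,
\begin{equation}
\|\mathcal E\nu\|\le C\sup|\nu|,\qquad\int_0^\infty\mathcal E\nu\,dk=0 .
\label{Ebound}
\end{equation}

The leading operator $\mathcal A$ is inverted in the Appendix, where we prove the following.

\textbf{Lemma 4.} \emph{There is a linear map $\mathcal G$, defined on the functions $\Delta$ with $\|\Delta\|<\infty$ and $\int_0^\infty\Delta\,dk=0$, such that $\mathcal A\mathcal G\Delta=\Delta$ and $\|\mathcal G\Delta\|'\le C\|\Delta\|$.}

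In general $\mathcal G\Delta$ takes both signs, so it cannot serve as a mixing density. Since $\mathcal A1=0$, we may add a constant to it. A constant density has infinite weight if it is built from the $\mathcal S_q$ alone. The lattices of Lemma 1 supply all but an integrable part of it at finite weight.

\textbf{Proposition 1.} \emph{If $\|\Delta\|<\infty$ and $\int_0^\infty\Delta\,dk=0$, then $\Delta$ is a mixture of the $\mathcal S_q$ and of lattice sine processes, with weight at most $C\|\Delta\|$.}

\emph{Proof.} Let $c\ge0$ and $\|\mu\|'<\infty$. Use the random lattice of Lemma 1 with weight $c/\Lambda_\infty$. By (\ref{lattice}), it contributes the deviation $\mathcal A(c\Lambda/\Lambda_\infty)$. Use the $\mathcal S_q$ with the measure $a^{-2}\nu(q)\,dq$, where
\[
\nu=c\,(1-\Lambda/\Lambda_\infty)+\mu .
\]
Because $\mathcal A1=0$ and $\Lambda=0$ on $(0,1)$, the total deviation is $\mathcal A\mu+a^2\mathcal E(c+\mu)$. It equals $\Delta$ if
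\begin{equation}
\mu=\mathcal G\Delta-a^2\,\mathcal G\mathcal E(c+\mu).
\label{fixed}
\end{equation}

By Lemma 4 and (\ref{Ebound}), there is a constant $C_1$, independent of $a$, such that $\|\mathcal G\Delta\|'\le C_1\|\Delta\|$ and $\|\mathcal G\mathcal Ev\|'\le C_1\sup|v|$ for every bounded $v$. Fix $a\le1/2$ with $C_1a^2\le c_-/4$, and put $c=4C_1\|\Delta\|/c_-$. The right-hand side of (\ref{fixed}) is then a contraction in $\|\cdot\|'$ with ratio at most $1/4$. Its fixed point satisfies
\[
\|\mu\|'\le\tfrac43\left(C_1\|\Delta\|+cc_-/4\right)\le cc_- .
\]
It follows from (\ref{reserve}) that $0\le\nu(q)\le2cc_+(1+q)^{-1-\epsilon}$. The mixing measure is thus positive, and its weight is at most
\[
c\left(\frac1{\Lambda_\infty}+\frac{2c_+}{\epsilon a^2}\right)\le C\|\Delta\| .\qquad\square
\]

\subsection{Slow modulations}

Proposition 1 requires $\Delta=O(k^2)$ at the origin. A larger positive deviation at small $k$ calls for deeper modulations, which we obtain by taking many zeros in Lemma 2. We place the zeros so that the second and third harmonics disappear.

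\textbf{Lemma 5.} \emph{Let $0\le u\le M$, with $u=0$ for $k>1/6$. There is a mixture of the sequences of Lemma 2, with weight at most $CM$, whose deviation is $u+v$, where $\|v\|\le CM$ and $\int_0^\infty(u+v)\,dk=0$.}

\emph{Proof.} Let $z_1,z_2,z_3$ be the roots of $z^3-z^2+z/2-1/6$. By Newton's identities, their first three power sums are $1,0,0$. The Enestr\"om--Kakeya theorem, applied after replacing $z$ by $-z$, gives $|z_i|\le1$.

For $0<q\le1/6$ put $n=\lfloor1/(6q)\rfloor$ and $A=q^{1/3}/2$. Then $1/12\le nq\le1/6$. In Lemma 2 take the zeros $Az_1,Az_2,Az_3$, each with multiplicity $n$. We get $\ell\ge1/2$ and
\[
p_1=nA,\qquad p_2=p_3=0,\qquad|p_j|\le3nA^j .
\]
Mix these sequences with the density
\[
\lambda(q)=\frac{u(q)}{(nqA)^2}\le576\,Mq^{-2/3}.
\]
The weight is at most $CM$, and the atoms at $q$ produce exactly $u$. The total deviation has integral zero by Lemma 2. It remains to bound the higher atoms and the term $L$.

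For $j\ge4$ we have
\[
\lambda(q)\,q^2|p_j|^2\le9MA^{2j-2}\le9M\,4^{1-j}q^2 .
\]
The atoms at $jq$ therefore produce a function bounded by $9Mk^2\sum_{j\ge\max(4,6k)}4^{1-j}$. Its norm is at most $CM$.

To bound $L$, let $|z|=R=e^{q/2}<1.1$. A factor of $b$ whose zero has modulus $t\le1/2$ is bounded on this circle by
\[
\frac{R-t}{1-tR}\le1+4(R-1)\le R^4 .
\]
There are $3n$ factors, so
\[
\E e^Z=e^\ell\sum_j|b_j|^2R^{2j}\le e^{\ell}R^{24n}=e^{\ell+12nq}\le e^3 .
\]
Hence $0\le L(k)\le e^{3-k}$. Also, $L=0$ for $k\le1/2$. Thus $\|L\|\le C$ uniformly in $q$, and integration against $\lambda$ completes the proof. $\square$

\subsection{Proof of Theorem 1}

Assume (\ref{hyp}) and $\int_0^\infty\Delta\,dk\ge0$. Put $t=4\int_0^\infty\Delta\,dk$, so that $0\le t\le6\eta$. The function
\[
\Delta_1=\Delta-t\Delta_{\rm s}-7\eta\Delta_{\rm r}
\]
has integral zero. Define
\[
u(k)=\left[\Delta(k)+(7\eta-t)k\right]\mathbf 1_{k\le1/6}.
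\]
By (\ref{hyp}) we have $0\le u\le3\eta$. For $k\le1/6$ we have $\Delta_1-u=-7\eta K_{\rm r}$. Lemma 3 and (\ref{hyp}) therefore give $\|\Delta_1-u\|\le C\eta$.

Apply Lemma 5 to $u$, and set $\Delta_2=\Delta_1-u-v$. Then $\Delta_2$ has integral zero and $\|\Delta_2\|\le C\eta$, so Proposition 1 applies to it. We have written
\[
\Delta=t\Delta_{\rm s}+7\eta\Delta_{\rm r}+(u+v)+\Delta_2
\]
as a mixture of weight at most $C\eta$. Choosing $\eta\le1/C$ proves the theorem. $\square$

\textbf{Remark.} Suppose in addition that $\Delta\ge0$ on $(0,1/6]$ and $\int_0^\infty\Delta\,dk=0$. Then we may omit both auxiliary sequences and take $u=\Delta\mathbf 1_{k\le1/6}$. In that case every component is a randomly shifted periodic determinantal process.

\section{SUPERSTATISTICAL TWO-LEVEL FUNCTION}

\subsection{Existence}

Let $\E_*$ denote the average over $D$ with respect to the probability measure $f(D)D^{-2}dD/\langle D^{-2}\rangle$. We allow $f$ to have atoms. Equation (\ref{SUE}) reads $X_2^f(r)=1-\E_*\sinc^2(r/D)$, and its form factor is
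\begin{equation}
K^f(k)=1-\E_*\left[D(1-Dk)_+\right].
\label{Kf}
\end{equation}

\textbf{Theorem 2.} \emph{There is an absolute constant $\gamma>0$ with the following property. Let $f$ be a probability distribution on $(0,\infty)$ such that}
\begin{equation}
\langle D^{-5}\rangle\le(1+\gamma)\langle D^{-2}\rangle<\infty .
\label{narrow}
\end{equation}
\emph{Then $X_2^f$ is realizable if and only if $\langle D^{-1}\rangle\le\langle D^{-2}\rangle$. In that case it is realized by a mixture of randomly shifted periodic determinantal processes of unit density. In particular, there is an $\alpha_0$ such that $X_2^{f_\alpha}$ is realizable for every $\alpha\ge\alpha_0$.}

\emph{Proof.} The function $K^f$ is continuous, and $K^f(0)=1-\langle D^{-1}\rangle/\langle D^{-2}\rangle$. This proves necessity.

For sufficiency, the assumptions read $\E_*D\le1$ and $\E_*D^{-3}\le1+\gamma$. We take $\gamma\le1$. The function
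\[
\Phi(D)=D^{-3}-1+3(D-1)
\]
satisfies $\Phi\ge6(1-D)_+^2$ and $\E_*\Phi\le\gamma$. With $\tau=\sqrt{\gamma/6}$, it follows that $\E_*(1-D)_+\le\tau$. Since $\E_*D\le1$, we also have $\E_*|D-1|\le2\tau$. We now estimate $\Delta=K^f-K_0$.

For $k\le1/2$ we have $D(1-Dk)_+\le k+(1-2k)D$. Averaging gives $\Delta(k)\ge0$.

For every $k$, the function $D\mapsto D(1-Dk)_+$ has Lipschitz constant 1. Hence $|\Delta(k)|\le2\tau$.

For $k\ge1$ we have
\[
k^4D(1-Dk)_+\le D^{-3}(1-D)_+\le(D^{-3}-1)_+\le\Phi(D)+3(1-D)_+ .
\]
Hence $|\Delta(k)|\le(\gamma+3\tau)k^{-4}$.

Together these bounds give (\ref{hyp}) with $\epsilon=1$, provided that $3\sqrt\gamma\le\eta(1)$. Moreover, $\int_0^\infty D(1-Dk)_+\,dk=1/2$ for every $D$, so $\Delta$ has integral zero. Theorem 1 and the Remark now apply.

If $\langle D\rangle=1$, then Jensen's inequality gives $\langle D^{-1}\rangle\ge1$ and $\langle D^{-2}\rangle\ge\langle D^{-1}\rangle^2\ge\langle D^{-1}\rangle$. For the distribution (\ref{maxent}), Laplace's method shows that every integer moment of $D/D_0$ tends to 1 as $\alpha\to\infty$. Hence $D_0\to1$, and (\ref{narrow}) holds for all large $\alpha$. $\square$

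The opposite end of the family is covered by the known condition (\ref{AS}). The variable $y=\alpha D/D_0$ has a density proportional to $\exp(-2y-\alpha^3/y^2)$, and $D=y/\langle y\rangle$. Thus $f_\alpha$ tends to the exponential distribution as $\alpha\to0$, and $\langle D^{-1}\rangle\to\infty$. The integral in (\ref{AS}) equals $\langle D^{-1}\rangle/\langle D^{-2}\rangle\le1/\langle D^{-1}\rangle$, which tends to zero.

\subsection{Limitations}

We first show that translation-invariant kernels could not have given Theorem 2. A Hermitian translation-invariant determinantal process has kernel $\hat\varphi(x-y)$, where $0\le\varphi\le1$ is integrable \cite{sosh}.

\textbf{Proposition 2.} \emph{Suppose that $\E_*D=1$ and that $X_2^f$ is realized by a mixture of Hermitian translation-invariant determinantal processes, of any densities. Then}
\begin{equation}
\E_*\left[D(1-D)_+\right]\le\E_*(D-1)^2 .
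\label{nogo}
\end{equation}

\emph{Proof.} The random density $\rho=\int\varphi$ has $\E\rho=1$ and $\E\rho^2=X_2^f(\infty)=1$. So $\rho=1$ almost surely, and
\[
K^f(k)=1-\E\int\varphi(p)\varphi(p+k)\,dp .
\]
Since $K^f(0)=0$, the function $\varphi$ is the indicator of a random set $\Omega$ of measure 1. Thus $K^f(k)=\E|\Omega\setminus(\Omega-k)|$.

As $k\to0$, the ratio $|\Omega\setminus(\Omega-k)|/k$ tends to half the total variation of $\varphi$. This limit is 1 if $\Omega$ is an interval up to a null set, and it is at least 2 otherwise. Equation (\ref{Kf}) gives $K^f(k)\le k\,\E_*D^2$. By Fatou's lemma, $\Omega$ fails to be an interval with probability at most $\E_*D^2-1=\E_*(D-1)^2$.

The left-hand side of (\ref{nogo}) is $1-K^f(1)=\E|\Omega\cap(\Omega-1)|$. The measure of this intersection is zero for an interval and at most 1 in general. $\square$

For example, let $D=1\pm s$ with equal probabilities under $\E_*$. Inequality (\ref{nogo}) fails for all $0<s<1/3$, whereas Theorem 2 realizes the function for all small $s$.

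The second limitation concerns the nearest-neighbor spacings. Equation (22) of Ref.~\cite{AM} assigns to them the law of $Ds$. Here $s$ is an independent GUE spacing of mean 1, taken either exactly or from the Wigner surmise.

\textbf{Proposition 3.} \emph{For $f=f_\alpha$ with $\alpha$ sufficiently small, no level sequence has both this spacing law and the two-level function (\ref{SUE}).}

\emph{Proof.} The probability that a spacing is at most $x$ cannot exceed the mean number of levels within distance $x$ to the right of a given level. That number is $\int_0^xX_2^f\,dr\le x$. On the other hand, $\mathbb P(Ds\le x)\to\E(1-e^{-x/s})$ as $\alpha\to0$. By monotone convergence and Jensen's inequality,
\[
\lim_{x\to0}x^{-1}\E(1-e^{-x/s})=\E s^{-1}>1 .
\]
Fixing a small $x$ and then taking $\alpha$ small gives a contradiction. $\square$

\section{SUMMARY AND CONCLUSION}

The GUE saturates both elementary conditions for realizability, since its two-level function and its form factor both vanish at the origin. We have shown that there is no further obstruction nearby. Within the bounds (\ref{hyp}), every form factor with $X_2(0)\ge0$ belongs to a stationary level sequence, and the decay exponent in those bounds cannot be lowered to 3. For instance, the GUE form factor may be kept exactly on $0<k<1$ and altered on a bounded interval beyond it by any uniformly small function with non-negative integral.

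For superstatistics, this gives the renormalized two-level function an exact realization near the chaotic limit. The realization averages over modulations at a fixed mean spacing. It is not ergodic, and it makes no prediction that the spacings follow the superstatistical law. Near the regular limit, the proposed spacing law and two-level function cannot hold together.

We have not proved realizability for the values of $\alpha$ between the range of condition (\ref{AS}) and $\alpha_0$. We conjecture that assumption (\ref{narrow}) can be replaced by $\langle D^{-2}\rangle<\infty$, so that $\langle D^{-1}\rangle\le\langle D^{-2}\rangle$ would be the only restriction.

\section{APPENDIX}

We prove Lemma 4. All steps are linear in $\Delta$, and we normalize $\|\Delta\|=1$.

\emph{A bounded solution.} The kernel $P(k,q)=W(k,q)/m(k)$ is a Markov transition density on $(0,\infty)$, and $\mathcal A=m(1-P)$. Put $F=\Delta/m$, so that $|F(k)|\le C(2+k)^{-3-\epsilon}$. We use the splitting method for Markov chains \cite{numm}. Let $I=[1/2,3/2]$ and $J=[3/4,5/4]$. Since $P\ge1/4$ on $I\times J$, the kernel
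\[
P_1(k,q)=P(k,q)-\tfrac14\mathbf 1_I(k)\mathbf 1_J(q)
\]
is non-negative. Define
\[
V(k)=33-(1+k)^{-1-\epsilon}+2\cdot\mathbf 1_{k<1/2},\qquad32\le V\le35 .
\]
We claim that
\begin{equation}
V-P_1V\ge\tfrac16(2+k)^{-3-\epsilon}.
\label{lyap}
\end{equation}
There are three cases.

(i) For $k<1/2$, the density $P(k,\cdot)$ is supported in $(1/2,3/2)$. Hence $V-P_1V\ge34-33=1$.

(ii) For $k\in I$, we have $V-P_1V\ge32-35+\frac14\int_JV\,dq\ge1$.

(iii) For $k>3/2$, the density $P(k,q)=T(q-k)$ is supported in $q>1/2$ and has mean $k$ and variance $1/6$. On its support, $V''\le-2(2+k)^{-3-\epsilon}$. Taylor's formula gives (\ref{lyap}).

Applying $P_1^n$ to (\ref{lyap}) and summing over $n$ gives $\sum_{n\ge0}P_1^n|F|\le CV$. Thus $\mu_0=\sum_{n\ge0}P_1^nF$ satisfies $|\mu_0|\le C$ and $\mu_0-P_1\mu_0=F$. Equivalently,
\begin{equation}
\mathcal A\mu_0=\Delta-c_1m\mathbf 1_I,\qquad c_1=\tfrac14\int_J\mu_0\,dq .
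\label{almost}
\end{equation}

\emph{Behavior at infinity.} Extend $\mu_0$ by zero to $k\le0$, and put $g=\mu_0-T*\mu_0$ on the whole line. The function $g$ is bounded by $C$ and vanishes for $k<-1$. By (\ref{almost}), it equals $\Delta$ for $k>3/2$. Hence
\[
g_2(k)=\int_k^\infty(y-k)\,g(y)\,dy
\]
satisfies $g_2''=g$, and $|g_2(k)|\le C(1+k)^{-1-\epsilon}$ for $k\ge0$.

Let $\kappa(k)=(1-|k|)_+^3/6$. Then $\kappa''=T-\delta_0$ and $\int\kappa\,dk=1/12$. The function $\kappa*\mu_0+g_2$ has zero second derivative and is bounded as $k\to+\infty$. It is therefore a constant, which we write as $c_2/12$, with $|c_2|\le\sup|\mu_0|$. Put $\mu=\mu_0-c_2$ on the whole line. Then $\kappa*\mu=-g_2$, so $|g_2|\le C$ everywhere, and
\begin{equation}
(\delta_0-T+\kappa)*\mu=g-g_2 .
\label{conv}
\end{equation}

The Fourier transform of $\delta_0-T+\kappa$ is
\[
(1-\sinc^2r)\left(1+\frac1{4\pi^2r^2}\right).
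\]
It is smooth and strictly positive, with value $1/12$ at the origin. Its reciprocal has the form $1+\hat H(r)$, where $\hat H$ and each of its derivatives are $O(r^{-2})$ at infinity. Consequently $H$ is bounded and decays faster than any power. Inverting (\ref{conv}) gives
\[
\mu=(g-g_2)+H*(g-g_2).
\]
The function $g-g_2$ is bounded by $C$ on the whole line and by $C(1+k)^{-1-\epsilon}$ for $k\ge0$. It follows that $\|\mu\|'\le C$.

\emph{Removal of the extra term.} We now restrict $\mu$ to $k>0$. Since $\mathcal A1=0$, Eq.~(\ref{almost}) holds with $\mu$ in place of $\mu_0$. The function $\mu$ is integrable and $W$ is symmetric, so $\int_0^\infty\mathcal A\mu\,dk=0$. As $\int_0^\infty\Delta\,dk=0$, we conclude that $c_1=0$. Setting $\mathcal G\Delta=\mu$ proves the lemma. $\square$

\end{document}
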